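# Exact one-point law of the Hermitian matrix stochastic heat equation with droplet initial condition, the Airy point process and edge fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short time expansion of the KPZ equation by Krajenbrink, Le Doussal and Prolhac is organized around a family of Fredholm determinants $Q_{t,\beta}$, in which the KPZ equation is the case $\beta=1$. We ask what the other members describe, and show that a positive integer $\beta$ is the size of a matrix. We consider the $d\times d$ complex Hermitian matrix stochastic heat equation. For every finite, compactly supported initial measure, we prove that its martingale problem has a solution, unique in law under natural moment bounds. For the droplet initial condition we obtain the law of the whole matrix at one point, for all $d$ and all times. It is a Wishart matrix weighted by exponentials of the Airy points, and the generating function of its trace is $Q_{t,d}$. Three applications of the droplet solution are given. (i) We obtain large deviation functions at short and long time. (ii) We describe the spectrum at long time and at large $d$. (iii) We express the full counting statistics of fermions at the edge of a trap, at any positive temperature, through the minors of the solution.

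## I. Introduction and main results

### A. Overview

The Kardar–Parisi–Zhang (KPZ) equation is one of the few nonlinear stochastic PDEs whose one-point distribution is known at every time. For the droplet initial condition this distribution was found in [2–5]. It is encoded by an average over the Airy point process $\mathbf a_1>\mathbf a_2>\cdots$, the edge limit of the Gaussian Unitary Ensemble (GUE) [6].

Krajenbrink, Le Doussal and Prolhac [1] used this representation to expand the solution at short time. Their calculation covers general linear statistics, and in particular the family

$$
Q_{t,\beta}(\sigma)=\mathbb E_{\rm Ai}\prod_{i\ge1}\big(1-\sigma e^{t^{1/3}\mathbf a_i}\big)^{-\beta},\qquad \sigma\le0. \tag{1}
$$

In [1] the exponent $\beta$ only keeps track of the order of the cumulants, and it equals one in every application. It is natural to ask whether $Q_{t,\beta}$ also solves a growth problem when $\beta\ne1$.

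We show that it does for every positive integer $\beta$. The growth problem is the matrix stochastic heat equation (MSHE), introduced later by Krajenbrink and Le Doussal [7], in its complex Hermitian version. The identification leads to the exact one-point law of this equation at all times.

Ref. [7] gives the invariant measure of the MSHE, its weak noise large deviations by inverse scattering, and its second moment in the real symmetric case. Related lattice models are studied in [8, 9]. To our knowledge, neither a construction of the continuum equation nor a finite time distribution was available for matrices of size $d\ge2$. Two difficulties arise: the noise coefficient is not Lipschitz at singular matrices, and the moments grow too fast for the method of moments.

The random matrix in our answer has appeared before. It is the integral of an exponential against the decorated Airy process of Gorin and Sodin [10], who identified one diagonal entry with the scalar stochastic heat equation. Here we find the equation that produces all the entries together.

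The proof uses a Brownian motion on triangular matrices whose squared singular values are exponentials of GUE eigenvalues. This property is an instance of a classical correspondence for complex groups [11, 12]. We show that the Gram matrices of $d$ vectors carried by this motion obey a closed lattice equation, and that this equation converges to the MSHE. The limit is taken through a martingale problem, as in Bertini and Giacomin [13]. Uniqueness follows from a self-duality, by the method of Mytnik [14]. The known formula for $d=1$ is not used in deriving the law.

### B. The model: matrix stochastic heat equation and initial conditions

Let $\mathcal H$ be the space of complex Hermitian $d\times d$ matrices, with norm $|A|=(\operatorname{tr}A^2)^{1/2}$. Let $\mathcal H_+$ be the cone of positive semidefinite matrices. The MSHE is the Itô equation for $Z(x,t)\in\mathcal H_+$,

$$
\partial_tZ=\partial_x^2Z+\sqrt2\,Z^{1/2}\xi Z^{1/2},\qquad 
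\mathbb E[\xi_{ij}(x,t)\xi_{kl}(x',t')]=\delta_{il}\delta_{jk}\,\delta(x-x')\delta(t-t'), \tag{2}
$$

where $\xi$ is a Hermitian Gaussian white noise. The initial condition $\mu$ is a finite, compactly supported measure with values in $\mathcal H_+$. The **droplet** initial condition is $\mu=I\,\delta_0$.

We give (2) a meaning through its martingale problem. Write $Z_t=Z(\cdot,t)$, $Z_0=\mu$, and

$$
\langle \mu,\phi\rangle=\int\operatorname{tr}\big(\phi(x)\mu(dx)\big),\qquad 
\Gamma(Z,\phi)=\int\operatorname{tr}(Z\phi Z\phi)\,dx .
$$

In the pairing $\langle\cdot,\cdot\rangle$, a function is identified with the measure of which it is the density.

**Definition.** A solution is a jointly measurable, mean square continuous, $\mathcal H_+$-valued random field on $\mathbb R\times(0,\infty)$ with the following two properties.

1. For every $T$ and all $0<t\le T$,

$$
\int\mathbb E|Z(x,t)|\,dx\le C_T,\qquad 
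\int\mathbb E|Z(x,t)|^2dx\le \frac{C_T}{\sqrt t},\qquad 
\sup_x\mathbb E|Z(x,t)|^2\le \frac{C_T}{t}. \tag{3}
$$

2. For every $\phi\in C_c^\infty(\mathbb R,\mathcal H)$, the process

$$
M_t(\phi)=\langle Z_t,\phi\rangle-\langle\mu,\phi\rangle-\int_0^t\langle Z_s,\phi''\rangle\,ds,\qquad t\ge0, \tag{4}
$$

has a continuous version. This version is a martingale for the completed filtration $(\mathcal F_t)$ generated by $Z$, with quadratic variation

$$
[M(\phi)]_t=2\int_0^t\Gamma(Z_s,\phi)\,ds. \tag{5}
$$

For $d=1$ the usual Itô solution has these properties, and $\log Z$ is the KPZ height in the units of [1].

For any constant $d\times d'$ matrix $A$, the field $A^*ZA$ is a solution of size $d'$. In particular each diagonal entry solves the scalar equation. The noises driving $Z_{ii}$ and $Z_{jj}$ have the state dependent correlation $|Z_{ij}|^2/(Z_{ii}Z_{jj})$.

### C. Aim and main results

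#### 1. Matrix stochastic heat equation

**Theorem 1.** *For every $d\ge1$ and every finite, compactly supported $\mathcal H_+$-valued measure $\mu$, a solution in the above sense exists. Any two such solutions have the same finite dimensional distributions.*

For the droplet solution we write

$$
\mathsf Z=e^{t/12}Z(0,t),\qquad y_i=e^{t^{1/3}\mathbf a_i},
$$

and we denote by $\lambda_1\ge\dots\ge\lambda_d$ the eigenvalues of $\mathsf Z$. Let $v_1,v_2,\dots$ be independent standard complex Gaussian vectors in $\mathbb C^d$, with $\mathbb E\,v_iv_i^*=I$, independent of the Airy points.

**Theorem 2.** *For the droplet initial condition, all $d\ge1$, and each fixed $t>0$ and $x\in\mathbb R$,*

$$
e^{\frac t{12}+\frac{x^2}{4t}}\,Z(x,t)\ \overset{\rm law}{=}\ \sum_{i\ge1}e^{t^{1/3}\mathbf a_i}\,v_iv_i^* . \tag{6}
$$

*Consequently, if $S\in\mathcal H$ has eigenvalues $\sigma_1,\dots,\sigma_d\le0$, then*

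$$
\mathbb E\,e^{\operatorname{tr}S\mathsf Z}=\operatorname{Det}[1-f_SK_{\rm Ai}],\qquad 
f_S(a)=1-\prod_{j=1}^d\frac1{1-\sigma_je^{t^{1/3}a}}, \tag{7}
$$

*where $K_{\rm Ai}$ is the Airy kernel. In particular, for $\sigma\le0$,*

$$
\mathbb E\,e^{\sigma\operatorname{tr}\mathsf Z}=Q_{t,d}(\sigma). \tag{8}
$$

The three corollaries below all concern the droplet solution.

#### 2. Large deviations

**Corollary 3.** *Fix $d$. For every Hermitian $S\le0$ and every $z<0$,*

$$
\lim_{t\to0}\sqrt{4\pi t}\,\log\mathbb E\,e^{\operatorname{tr}S\mathsf Z}=\operatorname{tr}\operatorname{Li}_{5/2}(S), \tag{9}
$$

$$
\lim_{t\to\infty}t^{-2}\log\mathbb P(\lambda_1\le e^{zt})=-d^{\,6}\,\Phi_-(z/d^2), \tag{10}
$$

*where $\Phi_-$ is the scalar rate function recalled in (15).*

As $d$ grows, the rate function in (10) passes from that of the KPZ equation to the cubic Tracy–Widom tail $|z|^3/12$.

#### 3. Spectrum of the solution

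**Corollary 4.**

1. *For fixed $d$ and $t\to\infty$, the vector $(t^{-1/3}\log\lambda_k)_{k\le d}$ converges in law to $(\mathbf a_k)_{k\le d}$.*
2. *For fixed $t>0$, fixed $m$ and $d\to\infty$, the vector $(t^{-1/3}\log(\lambda_k/d))_{k\le m}$ converges in law to $(\mathbf a_k)_{k\le m}$.*
3. *Let $d\to\infty$ and $t\to0$ with $d\sqrt{4\pi t}\to\kappa\in(0,\infty)$. The empirical spectral distribution of $\sqrt{4\pi t}\,\mathsf Z$ converges weakly, in probability, to the compactly supported law with $R$-transform $\operatorname{Li}_{3/2}(\kappa z)/(\kappa z)$.*

By the second statement, the Airy points in (1) describe the spectrum of a large matrix solution at the same finite time. The $R$-transform in the third statement is the function that appears in the saddle point relation $e^H=\operatorname{Li}_{3/2}(\sigma)/\sigma$ of [1].

#### 4. Counting statistics of trapped fermions

As in [1], let $N(s)$ be the number of fermions beyond the reduced position $s$, in the edge limit at reduced inverse temperature $b$. The definition is recalled in Section VIII. The probability that $N(s)=0$ is known to be a KPZ generating function [15]. The MSHE gives all the other probabilities.

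**Corollary 5.** *For $b>0$, $s\in\mathbb R$ and $k\ge0$, with $t=b^3$ and $d=k+1$,*

$$
\mathbb P(N(s)=k)=\frac{e^{-ks}}{k!}\,
\mathbb E\Big[\det(\mathsf Z_{ij})_{i,j=1}^k\ \exp\big(-e^{-s}\,\mathsf Z_{k+1,k+1}\big)\Big]. \tag{11}
$$

### D. Known results used below

**1. Edge of the GUE** [16]. Let $W$ be an $n\times n$ GUE matrix with $\mathbb E|W_{ij}|^2=\tau$. Write its eigenvalues, in decreasing order, as $\sqrt\tau\,(2\sqrt n+n^{-1/6}\mathbf a_i^{(n)})$. For each $k$, the vector $(\mathbf a_i^{(n)})_{i\le k}$ converges in law to $(\mathbf a_i)_{i\le k}$.

The limit is determinantal, so that $\mathbb E\prod_i(1-f(\mathbf a_i))=\operatorname{Det}[1-fK_{\rm Ai}]$, and $K_{\rm Ai}$ is an orthogonal projection. The density $K_{\rm Ai}(a,a)$ is asymptotic to $\sqrt{-a}/\pi$ at $-\infty$ and decays faster than exponentially at $+\infty$. We also use the first two cumulants [1, Section III],

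$$
\mathbb E\sum_iy_i^k=\frac{e^{k^3t/12}}{k^{3/2}\sqrt{4\pi t}},\qquad 
\operatorname{Var}\sum_iy_i=\frac{e^{2t/3}}{\sqrt{32\pi t}}\operatorname{Erf}\sqrt{t/2}. \tag{12}
$$

The first formula shows that the series in (6) converges almost surely.

**2. Two unitary integrals** [17]. Let $Y$ be a positive definite $n\times n$ matrix with eigenvalues $e^{x_1},\dots,e^{x_n}$. Let $\det_kY$ be its lower right $k\times k$ minor, and put $\ell_k(Y)=\log(\det_kY/\det_{k-1}Y)$. For $s\in\mathbb C^n$, the Gelfand–Naimark and Harish-Chandra formulas read

$$
\int_{U(n)}e^{\sum_k(s_k+k-n)\ell_k(UYU^*)}\,dU=c_n\frac{\det(e^{s_kx_j})}{\Delta(s)\Delta(e^x)}, \tag{13}
$$

$$
I_s(Y):=\int_{U(n)}e^{\operatorname{tr}(\operatorname{diag}(s)\,U(\log Y)U^*)}\,dU=c_n\frac{\det(e^{s_kx_j})}{\Delta(s)\Delta(x)}. \tag{14}
$$

Here $\Delta$ is the Vandermonde product and $c_n=\prod_{j<n}j!$. The right sides extend by continuity to coinciding arguments.

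**3. Scalar lower tail.** For $d=1$, the limit (10) holds with

$$
\Phi_-(z)=\frac4{15\pi^6}\big[(1-\pi^2z)^{5/2}-1\big]+\frac{2z}{3\pi^4}-\frac{z^2}{2\pi^2}. \tag{15}
$$

This function was derived in [18], recovered in [1], and the limit was proved by Tsai [19]. We use it only for (10).

## II. A triangular Brownian motion and a lattice equation

### A. The triangular Brownian motion

Let $W(\tau)=(W_{ij})_{i,j\ge1}$ be an infinite Hermitian Brownian motion with $\mathbb E|W_{ij}(\tau)|^2=\tau$. Let $B$ be the lower triangular matrix with real diagonal such that $B+B^*=W$. Define a lower triangular matrix $G$ by

$$
dG=\big(dB+\tfrac18d\tau\big)G,\qquad G(0)=I. \tag{16}
$$

The upper left $n\times n$ corner $G_n$ solves a closed linear equation, and $G_{jj}=e^{W_{jj}/2}$.

Put $Y_n=G_n^*G_n$. Since $(dB_n^*dB_n)_{jk}=\delta_{jk}(n-j+\frac14)\,d\tau$, Itô's formula gives

$$
dY_n=G_n^*\,(dW_n+D_n\,d\tau)\,G_n,\qquad 
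D_n=\operatorname{diag}\big(n-j+\tfrac12\big)_{j\le n}. \tag{17}
$$

**Proposition 6.** *For fixed $n$ and $\tau$, the eigenvalues of $\log Y_n(\tau)$ have the law of those of the GUE matrix $W_n(\tau)$.*

*Proof.* Write $Y=Y_n(\tau)$. Triangularity gives $\ell_k(Y)=W_{jj}(\tau)$ with $j=n+1-k$.

Let $\tilde{\mathbb P}$ be the measure under which $W_n(u)+uD_n$, $u\le\tau$, is a Hermitian Brownian motion. By Girsanov's theorem,

$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=C\,e^{\rho\cdot\ell(Y)},\qquad \rho_k=k-\tfrac12,
$$

for a constant $C$.

The matrix $G_nY_n^{-1/2}$ is unitary. Hence under $\tilde{\mathbb P}$, equation (17) becomes $dY_n=Y_n^{1/2}\,d\hat W\,Y_n^{1/2}$ for a Hermitian Brownian motion $\hat W$. This equation has smooth coefficients on the open cone, which $Y_n$ never leaves. It is invariant under unitary conjugation and starts from $I$. The law of $Y$ under $\tilde{\mathbb P}$ is therefore unitarily invariant.

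Replace $s_k$ by $s_k+n-\frac12$ in (13) and compare with (14). This gives

$$
\int_{U(n)}e^{(\rho+s)\cdot\ell(UYU^*)}\,dU=h(Y)\,I_s(Y),\qquad 
h(Y)=e^{(n-\frac12)\sum_jx_j}\frac{\Delta(x)}{\Delta(e^x)}. \tag{18}
$$

Take $s\in i\mathbb R^n$. We apply (18) first at $s$, and then at $0$, noting that $I_s(Y)$ depends only on the spectrum of $Y$:

$$
e^{\frac\tau2\sum_ks_k^2}=\mathbb E\,e^{s\cdot\ell(Y)}
=C\,\tilde{\mathbb E}\big[h(Y)I_s(Y)\big]
=C\,\tilde{\mathbb E}\big[e^{\rho\cdot\ell(Y)}I_s(Y)\big]
=\mathbb E\,I_s(Y).
$$

Thus $U(\log Y)U^*$, with $U$ an independent Haar unitary, has the characteristic function of $W_n(\tau)$. ∎

### B. The lattice equation

Fix $\epsilon\in(0,1]$ and set

$$
q=e^{-\epsilon},\qquad 
\omega=\frac12+\sum_{k\ge1}q^k=\frac12\coth\frac\epsilon2,\qquad 
c=\epsilon\sum_{k\ge1}kq^k=\frac{\epsilon}{4\sinh^2(\epsilon/2)}. \tag{19}
$$

After a translation we may assume that $\mu$ is supported in $[0,\infty)$. Put $\mu_j=\mu([\epsilon^2j,\epsilon^2(j+1)))$. Let $u_1,u_2,\dots$ be independent circular complex Gaussian vectors in $\mathbb C^d$, independent of $W$, with covariances

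$$
\Sigma_i=\sum_{0\le j<i}q^{-j}\mu_j .
$$

For the droplet initial condition, $\Sigma_i=I$ for all $i$.

Let $V_n$ be the $n\times d$ matrix with rows $u_1^*,\dots,u_n^*$. Define

$$
X_n(t)=q^ne^{-\omega\tau}\,V_n^*Y_n(\tau)V_n,\qquad \tau=t/\epsilon, \tag{20}
$$

and $X_n=0$ for $n\le0$. These matrices lie in $\mathcal H_+$ and have finite moments.

**Lemma 7.** *There are continuous $\mathcal H$-valued martingales $\mathcal M_n$ such that*

$$
dX_n=\epsilon^{-1}\sum_{k\ge1}q^k(X_{n-k}-X_n)\,dt+d\mathcal M_n \tag{21}
$$

*and, for $m\le n$ and $A,A'\in\mathcal H$,*

$$
d[\operatorname{tr}A\mathcal M_n,\operatorname{tr}A'\mathcal M_m]=\epsilon^{-1}q^{n-m}\operatorname{tr}(AX_mA'X_m)\,dt. \tag{22}
$$

*Proof.* Put $R_n=G_nV_n$. Since $G$ is lower triangular, the $j$-th row $r_j$ of $R_n$ does not depend on $n$. Hence $V_n^*Y_nV_n=R_n^*R_n=\sum_{j\le n}r_j^*r_j$.

By (17), this matrix has martingale increment $R_n^*\,dW_n\,R_n$ and drift

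$$
\sum_{j\le n}\big(n-j+\tfrac12\big)r_j^*r_j=\tfrac12R_n^*R_n+\sum_{m<n}R_m^*R_m .
$$

For $m\le n$, the upper left $m\times m$ corner of $R_nAR_n^*$ is $R_mAR_m^*$. The covariation of $\operatorname{tr}(R_nAR_n^*\,dW_n)$ and $\operatorname{tr}(R_mA'R_m^*\,dW_m)$ is therefore

$$
\operatorname{tr}(AR_m^*R_mA'R_m^*R_m)\,d\tau.
$$

Inserting the prefactor in (20) and changing time gives (21) and (22). ∎

The drift in (21) is the forward generator of a random walk that jumps by $k\ge1$ at rate $q^k/\epsilon$. Let $P_t(n)$ be its transition probability from $0$ to $n$. We follow its mean by placing site $n$ at $x_n(t)=\epsilon^2n-ct$, and we define

$$
Z^\epsilon(x,t)=X_n(t)\qquad\text{for }x_n(t)\le x<x_{n+1}(t). \tag{23}
$$

Let $p_t(x)=e^{-x^2/4t}/\sqrt{4\pi t}$. The following estimates are proved in the Appendix.

**Lemma 8.** *There is an absolute constant $C$ such that, for all $t>0$,*

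$$
\sup_n\sum_{j\ge0}q^jP_t(n-j)\le C\epsilon\,t^{-1/2}. \tag{24}
$$

*Moreover, for $0<t_0<T$,*

$$
\lim_{\epsilon\to0}\ \sup_{n\in\mathbb Z,\ t_0\le t\le T}\big|\epsilon^{-2}P_t(n)-p_t(x_n(t))\big|=0. \tag{25}
$$

## III. Continuum limit and existence of the solution

In this section we show that $Z^\epsilon$ converges along a subsequence to a solution of the MSHE. Constants may depend on $d$, $\mu$ and $T$, but not on $\epsilon$.

### A. Moment bounds

**Lemma 9.** *The fields $Z^\epsilon$ satisfy (3) uniformly in $\epsilon$. The total mass $\mathfrak m(t)=\int\operatorname{tr}Z^\epsilon(x,t)\,dx$ satisfies $\mathbb E\,\mathfrak m(t)^2\le C$ for $t\le T$.*

*Proof.* Put $m_n(t)=\mathbb E\operatorname{tr}X_n(t)$ and $w_n(t)=\mathbb E|X_n(t)|^2$. Then

$$
\mathbb EX_n(0)=\sum_{j<n}(n-j)q^{n-j}\mu_j,\qquad m(t)=P_t*m(0).
$$

The sequence $(jq^j)$ is the convolution of $(q^j)_{j\ge0}$ with $(q^j)_{j\ge1}$. By (24),

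$$
\epsilon^2\sum_nm_n(t)\le\operatorname{tr}\mu(\mathbb R),\qquad 
\sup_nm_n(t)\le C\operatorname{tr}\mu(\mathbb R)\,t^{-1/2}, \tag{26}
$$

where this $C$ is absolute.

Duhamel's formula for (21) is

$$
X(t)=P_{t-s}*X(s)+\int_s^tP_{t-r}*d\mathcal M(r).
$$

At each site it involves only finitely many terms. We compute the variance of the last term from (22), sum over an orthonormal basis of $\mathcal H$, and apply (24). This gives

$$
\begin{aligned}
\mathbb E\big|X_n(t)-(P_{t-s}*X(s))_n\big|^2
&\le\frac{2d^2}\epsilon\int_s^t\sum_mP_{t-r}(n-m)\,w_m(r)\sum_{j\ge0}q^jP_{t-r}(n-m-j)\,dr\\
&\le C\int_s^t\frac{(P_{t-r}*w(r))_n}{\sqrt{t-r}}\,dr .
\end{aligned}\tag{27}
$$

The variable $\operatorname{tr}X_n(0)$ is a nonnegative combination of independent exponential variables. Its $L^2$ norm is thus at most $\sqrt2\,m_n(0)$. Since $|A|\le\operatorname{tr}A$ on $\mathcal H_+$, Minkowski's inequality gives

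$$
\mathbb E|(P_t*X(0))_n|^2\le2m_n(t)^2\le Ct^{-1/2}m_n(t).
$$

Taking $s=0$ in (27), we obtain

$$
w(t)\le Ct^{-1/2}m(t)+C\int_0^t(t-r)^{-1/2}\,P_{t-r}*w(r)\,dr .
$$

We iterate this inequality, using $P_{t-r}*m(r)=m(t)$. The remainder at site $n$ tends to zero, because $w_1,\dots,w_n$ are bounded on $[0,T]$ for fixed $\epsilon$. Hence

$$
w_n(t)\le m_n(t)\sum_{k\ge1}\frac{(C\sqrt\pi)^k\,t^{k/2-1}}{(k/2-1)!}\le C't^{-1/2}m_n(t),
$$

where the factorial denotes the usual Gamma function value. Together with (26), this proves (3).

For the total mass, consider the partial sum $\epsilon^2\sum_{m\le n}\operatorname{tr}X_m$. It is nonnegative, and its drift in (21) is nonpositive. It is therefore at most its initial value plus its martingale part. The initial value is bounded in $L^2$ by Minkowski's inequality. By (22), the martingale part has variance at most $C\int_0^T\epsilon^2\sum_mw_m(r)\,dr\le C$. Letting $n\to\infty$ completes the proof. ∎

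### B. Regularity

**Lemma 10.** *For $0<t_0<T$,*

$$
\lim_{h\to0}\ \limsup_{\epsilon\to0}\ 
\sup_{\substack{t,t'\in[t_0,T]\\|x-x'|+|t-t'|\le h}}
\mathbb E|Z^\epsilon(x,t)-Z^\epsilon(x',t')|^2=0. \tag{28}
$$

*Proof.* Fix $\delta\le t_0/2$. Suppose that $t\le t'$ and $h\le\delta$, and put $s=t-\delta$.

By (27) and Lemma 9, the difference between $X(t)$ and $P_{t-s}*X(s)$ has mean square at most $C\sqrt\delta/t_0$ at each site. By (25), the value of $P_{t-s}*X(s)$ at the site containing $x$ equals

$$
\int p_{t-s}(x-y)Z^\epsilon(y,s)\,dy
$$

up to an error $o(1)\,\mathfrak m(s)$, uniformly in $x$ and $t$ as $\epsilon\to0$.

The same statements hold at $(x',t')$ with the same $s$. The two integrals differ by at most $C_\delta h\,\mathfrak m(s)$. Since $\mathfrak m(s)$ is bounded in $L^2$, it remains to let $\epsilon\to0$, then $h\to0$, and finally $\delta\to0$. ∎

### C. Identification of the limit

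**Proposition 11.** *Along some sequence $\epsilon\to0$, the finite dimensional distributions of $Z^\epsilon$ converge to those of a solution with initial condition $\mu$.*

*Proof.* **Extraction of a limit.** By Lemma 9, the variables $Z^\epsilon(x,t)$ with rational $x$ and $t$ converge jointly in law along some sequence. By (28) and Fatou's lemma, the limit extends to a mean square continuous $\mathcal H_+$-valued field $Z$. We choose a jointly measurable version. By (28) again, all finite dimensional distributions converge, and Fatou's lemma gives (3).

Let $\phi\in C_c^\infty(\mathbb R,\mathcal H)$. The integrals

$$
\langle Z_t^\epsilon,\phi\rangle,\qquad 
\int_0^t\langle Z_s^\epsilon,\phi''\rangle\,ds,\qquad 
\int_0^t\Gamma(Z_s^\epsilon,\phi)\,ds
$$

are approximated in $L^1$ by Riemann sums, uniformly as $\epsilon\to0$. Indeed, the times $s\le t_0$ contribute $O(\sqrt{t_0})$ by (3), and the remaining times are controlled by (28). The same holds for $Z$. These integrals therefore converge in law, jointly with the field.

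**The lattice martingale.** Put

$$
\Lambda_t(\phi)=\epsilon^2\sum_n\operatorname{tr}\big(\phi(x_n(t))X_n(t)\big).
$$

This differs from $\langle Z^\epsilon_t,\phi\rangle$ by $O(\epsilon^2)\,\mathfrak m(t)$. By (21) and the choice of $c$ in (19),

$$
M_t^\epsilon=\Lambda_t(\phi)-\Lambda_0(\phi)-\int_0^t\Lambda_s(L_\epsilon\phi)\,ds \tag{29}
$$

is a continuous martingale, where

$$
L_\epsilon\phi(x)=\epsilon^{-1}\sum_{k\ge1}q^k\big[\phi(x+\epsilon^2k)-\phi(x)-\epsilon^2k\,\phi'(x)\big].
$$

Since $\epsilon^3\sum k^2q^k\to2$ and $\epsilon^5\sum k^3q^k\to0$, we have $L_\epsilon\phi\to\phi''$ uniformly.

By (22),

$$
[M^\epsilon]_t=\int_0^t\epsilon^2\sum_m\operatorname{tr}\big(\phi_\epsilon(x_m)X_m\,\phi(x_m)X_m\big)\,ds,
\qquad 
\phi_\epsilon(x)=\epsilon\phi(x)+2\epsilon\sum_{j\ge1}q^j\phi(x+\epsilon^2j).
$$

Here $\phi_\epsilon\to2\phi$ uniformly. By Lemma 9, the difference between $[M^\epsilon]_t$ and $2\int_0^t\Gamma(Z_s^\epsilon,\phi)\,ds$ tends to zero in $L^1$.

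**The initial value.** The weights $\epsilon^2jq^j$ have total mass tending to one and concentrate on $\epsilon^2j=O(\epsilon)$. Hence $\mathbb E\Lambda_0(\phi)\to\langle\mu,\phi\rangle$.

Also $\Lambda_0(\phi)=\sum_iu_i^*A_iu_i$ for deterministic matrices with $|A_i|\le C\epsilon q^i$. The numbers $q^i\operatorname{tr}\Sigma_i$ are bounded and their sum is $O(1/\epsilon)$. Therefore

$$
\operatorname{Var}\Lambda_0(\phi)\le C\epsilon^2\sum_i(q^i\operatorname{tr}\Sigma_i)^2\le C\epsilon .
$$

**Passage to the limit.** We have shown that $M^\epsilon$ and $[M^\epsilon]$ converge to the right sides of (4) and (5), in finite dimensional distributions and jointly with the field. The quadratic variations are increasing and their limit is continuous, so they also converge in law in $C[0,T]$.

We now use two standard facts about continuous martingales started from zero [20, Ch. VI]. They are tight in $C[0,T]$ if their quadratic variations are tight there. If they converge in law, they converge jointly with their quadratic variations.

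It follows that $M(\phi)$ has a continuous version with quadratic variation (5). The variables $M_t^\epsilon$ are bounded in $L^2$. Their martingale property, tested against bounded continuous functions of finitely many earlier values of the field, therefore passes to the limit. ∎

## IV. Self-duality and uniqueness

The identity $\Gamma(Z,\phi)=\Gamma(\phi,Z)$ makes the MSHE its own dual.

**Proposition 12.** *Let $Z$ and $\tilde Z$ be independent solutions with initial conditions $\mu$ and $\nu$. Let $t_0\ge0$, and let $\Xi$ be bounded and measurable with respect to the $\sigma$-field $\mathcal F_{t_0}$ of $Z$. Then, for $t>0$,*

$$
\mathbb E\big[\Xi\,e^{-\langle Z_{t_0+t},\,\nu\rangle}\big]=\mathbb E\big[\Xi\,e^{-\langle Z_{t_0},\,\tilde Z_t\rangle}\big]. \tag{30}
$$

*Proof.* By a cutoff and (3), the properties (4) and (5) extend to smooth $\phi$ that are bounded together with their derivatives. If $\phi\ge0$, then $e^{-\langle Z_s,\phi\rangle}\le1$. Itô's formula shows that $\mathbb E[\Xi e^{-\langle Z_s,\phi\rangle}]$ is absolutely continuous for $s\ge t_0$, with derivative

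$$
\mathbb E\Big[\Xi\,e^{-\langle Z_s,\phi\rangle}\big(\Gamma(Z_s,\phi)-\langle Z_s,\phi''\rangle\big)\Big]. \tag{31}
$$

For $\delta>0$ and $s,r\ge0$, define

$$
E_{s,r}=\Xi\,e^{-\langle Z_{t_0+s},\,p_\delta*\tilde Z_r\rangle}
=\Xi\,e^{-\langle p_\delta*Z_{t_0+s},\,\tilde Z_r\rangle},\qquad F(s,r)=\mathbb E\,E_{s,r}.
$$

Condition on one solution and apply (31) to the other. The two terms containing $p_\delta''$ are integrable by the first bound in (3), and they are equal. Hence

$$
(\partial_s-\partial_r)F=\mathbb E\Big[E_{s,r}\Big(\Gamma(Z_{t_0+s},p_\delta*\tilde Z_r)-\Gamma(\tilde Z_r,p_\delta*Z_{t_0+s})\Big)\Big].
$$

Convolution with $p_\delta$ preserves the bounds (3). By independence, the mean absolute value of each $\Gamma$ term is at most

$$
C\min\big(s^{-1/2}r^{-1},\,s^{-1}r^{-1/2}\big)\le C(sr)^{-3/4},
$$

uniformly in $\delta$. This bound is integrable on the triangle $s,r\ge0$, $s+r\le T$. Fubini's theorem gives

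$$
\int_0^T\big(F(t,0)-F(0,t)\big)\,dt=\iint_{s+r\le T}(\partial_s-\partial_r)F\,ds\,dr. \tag{32}
$$

Now let $\delta\to0$. At a fixed positive time, each smoothed field converges to the original one in mean square at every point, with a bound uniform in space. By independence and dominated convergence, both $\Gamma$ terms converge in $L^1$ to $\Gamma(Z_{t_0+s},\tilde Z_r)$. The right side of (32) therefore tends to zero.

On the left side, $F(t,0)$ and $F(0,t)$ converge boundedly to the two sides of (30). These are continuous in $t>0$, by mean square continuity and (3). Since $T$ is arbitrary, they are equal. ∎

*Proof of Theorem 1.* Existence is Proposition 11.

For uniqueness, take $\nu=\sum_jA_j\delta_{x_j}$, a finite sum with $A_j\in\mathcal H_+$, and fix one solution $\tilde Z$ started from $\nu$. With $t_0=0$, formula (30) expresses the Laplace transform of $(Z(x_j,t))_j$ through $\mu$ and $\tilde Z$ alone. This determines the law at one time.

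For several times, let $t_0$ be the second largest time, and let $\Xi$ be a bounded function of finitely many values at the times up to $t_0$. For each integrable $f$, the pairing $\langle Z_{t_0},f\rangle$ is a mean square limit of finite linear combinations of entries of $Z_{t_0}$ at points. The right side of (30) is thus determined by finite dimensional distributions with one time fewer. Induction completes the proof. ∎

## V. Exact solution for the droplet initial condition

*Proof of Theorem 2.* Take $\mu=I\delta_0$. The matrix $V_n$ then has independent standard Gaussian entries, so its law is invariant under left multiplication by a unitary matrix. By Proposition 6,

$$
Z^\epsilon(x,t)\ \overset{\rm law}=\ e^{\theta_\epsilon}\sum_{i=1}^ne^{b_\epsilon\mathbf a_i^{(n)}}v_iv_i^*, \tag{33}
$$

where

$$
\tau=\frac t\epsilon,\qquad n=\Big\lfloor\frac{x+ct}{\epsilon^2}\Big\rfloor,\qquad 
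b_\epsilon=\sqrt\tau\,n^{-1/6},\qquad 
\theta_\epsilon=2\sqrt{n\tau}-\epsilon n-\omega\tau .
$$

From (19) we have $c=\epsilon^{-1}+O(\epsilon)$ and $\omega=\epsilon^{-1}+\epsilon/12+O(\epsilon^3)$. Thus $n=t\epsilon^{-3}+x\epsilon^{-2}+O(\epsilon^{-1})$, and

$$
b_\epsilon\to t^{1/3},\qquad 
\theta_\epsilon=-\epsilon\Big(\sqrt n-\frac{\sqrt\tau}\epsilon\Big)^2-\Big(\omega-\frac1\epsilon\Big)\tau
\ \longrightarrow\ -\frac{x^2}{4t}-\frac t{12}.
$$

For each $k$, the sum of the first $k$ terms in (33) converges in law by the edge limit of the GUE.

To control the other terms, we first bound an exponential sum. Given $b>0$ and $n\ge b^3$, apply the second bound in (26) with $d=1$, lattice parameter $bn^{-1/3}$ and time $b^3$. Using Proposition 6 and $\coth u\le u^{-1}+u/3$, we find

$$
\mathbb E\sum_{i\le n}e^{b\mathbf a_i^{(n)}}\le C\,b^{-3/2}e^{b^3/12}. \tag{34}
$$

Given the eigenvalues, the sum of the terms with $i>k$ in (33) has mean trace

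$$
d\sum_{i>k}e^{b_\epsilon\mathbf a_i^{(n)}}\le d\,e^{b_\epsilon\mathbf a_k^{(n)}/2}\sum_{i\le n}e^{b_\epsilon\mathbf a_i^{(n)}/2}.
$$

The last sum is tight by (34). Since $\mathbf a_k\to-\infty$, the whole expression tends to zero in probability as $\epsilon\to0$ and then $k\to\infty$.

Hence $e^{t/12+x^2/4t}Z^\epsilon(x,t)$ converges in law to the right side of (6). By Proposition 11 and Theorem 1, this proves (6).

Finally, $\mathbb E\,e^{y\,v^*Sv}=\prod_j(1-\sigma_jy)^{-1}$ for $y\ge0$. Averaging over the $v_i$ and then over the Airy points gives (7) and (8). ∎

**Remark.** The second moments provide an independent check. The functions $\mathbb E[Z_{11}(x)Z_{22}(x')\pm Z_{12}(x)Z_{21}(x')]$ evolve under the two-particle operators $\partial_x^2+\partial_{x'}^2\pm2\delta(x-x')$. The attractive and repulsive propagators at the origin are

$$
\frac1{4\pi t}\Big[1+\sqrt{\tfrac{\pi t}2}\;e^{t/2}\big(\operatorname{Erf}\sqrt{t/2}\pm1\big)\Big].
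$$

Theorem 2 gives $e^{-t/6}\,\mathbb E\big[(\sum_iy_i)^2\pm\sum_iy_i^2\big]$, which is the same by (12). In particular, the second cumulant in (12) is the covariance of two distinct diagonal entries of $\mathsf Z$.

## VI. Application to large deviations at short and long time

In this section we prove Corollary 3.

### A. Short time

Write $K=K_{\rm Ai}$, and let $f$ be multiplication by $f_S$. As a function of $e^{t^{1/3}a}$, $f_S$ is Lipschitz with constant $|\operatorname{tr}S|$. Since $K$ is a projection, (12) gives

$$
\|[f,K]\|_{\rm HS}^2=\iint\big(f_S(a)-f_S(a')\big)^2K(a,a')^2\,da\,da'
\le2(\operatorname{tr}S)^2\operatorname{Var}\sum_iy_i=O(1)
$$

as $t\to0$.

Insert $1=K+(1-K)$ between the factors of $f^k$ in $Kf^kK$. Every resulting term other than $(KfK)^k$ contains both $Kf(1-K)$ and $(1-K)fK$. Hence $\operatorname{Tr}(KfK)^k=\operatorname{Tr}(Kf^kK)+O(1)$.

Since $0\le KfK\le1$, for each fixed $m$ we obtain

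$$
\log\operatorname{Det}[1-fK]\le-\sum_{k\le m}\frac1k\int f_S(a)^kK(a,a)\,da+O(1).
$$

In the other direction, Jensen's inequality for the Airy average gives

$$
\log\operatorname{Det}[1-fK]\ge\int\log(1-f_S(a))\,K(a,a)\,da .
$$

Multiply both bounds by $\sqrt t$, substitute $a=-xt^{-1/3}$, and let $t\to0$ and then $m\to\infty$. Both tend to

$$
-\frac1\pi\sum_j\int_0^\infty\sqrt x\,\log(1-\sigma_je^{-x})\,dx=\frac1{\sqrt{4\pi}}\sum_j\operatorname{Li}_{5/2}(\sigma_j).
$$

This proves (9).

### B. Long time

Since $\lambda_1\le\operatorname{tr}\mathsf Z\le d\lambda_1$, formula (8) gives, for $\eta>0$,

$$
e^{-d}\,\mathbb P(\lambda_1\le e^{zt})\le Q_{t,d}(-e^{-zt})\le\mathbb P(\lambda_1\le e^{(z+\eta)t})+\exp(-e^{\eta t}). \tag{35}
$$

The function $\Phi_-$ is continuous, so (10) is equivalent to the same limit for $Q_{t,d}(-e^{-zt})$. For $d=1$ this limit holds by [19].

For general $d$, put $u_i=t^{1/3}\mathbf a_i-zt$ and

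$$
A=\sum_i\log(1+e^{du_i}),\qquad R=\sum_ir(u_i),\qquad r(u)=d\log(1+e^u)-\log(1+e^{du}).
$$

Then $Q_{t,d}(-e^{-zt})=\mathbb E\,e^{-A-R}$. The average $\mathbb E\,e^{-A}$ is the scalar generating function with $t$ replaced by $d^3t$ and $z$ by $z/d^2$. Therefore

$$
t^{-2}\log\mathbb E\,e^{-A}\to-d^6\,\Phi_-(z/d^2).
$$

We have $0\le r(u)\le de^{-|u|}$ and $K_{\rm Ai}(a,a)\le C\sqrt{1+|a|}$. For each $L>0$, bounding the Fredholm determinant by the exponential of the trace gives

$$
\log\mathbb E\,e^{LR}\le\int\big(e^{Lr(t^{1/3}a-zt)}-1\big)K_{\rm Ai}(a,a)\,da=O(1)
$$

as $t\to\infty$. For $p>1$, Hölder's inequality gives

$$
\mathbb E\,e^{-A-R}\le\mathbb E\,e^{-A}\le\big(\mathbb E\,e^{-A-R}\big)^{1/p}\big(\mathbb E\,e^{R/(p-1)}\big)^{1-1/p}.
$$

Letting $t\to\infty$ and then $p\to1$ proves (10). ∎

## VII. Application to the spectrum of the solution

In this section we prove Corollary 4, working with the representation $\mathsf Z=\sum_iy_iv_iv_i^*$.

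**Long time.** For $k\le d$ and $t\ge1$, the min–max principle gives

$$
y_k\,\lambda_k\Big(\sum_{i\le k}v_iv_i^*\Big)\le\lambda_k(\mathsf Z)\le y_k\sum_{i\ge k}e^{\mathbf a_i-\mathbf a_k}\|v_i\|^2 .
$$

Both factors multiplying $y_k$ are independent of $t$, and almost surely positive and finite. Taking logarithms and dividing by $t^{1/3}$ proves the first statement.

**Large size at fixed time.** For fixed $k\le d$, the nonzero eigenvalues of $d^{-1}\sum_{i\le k}y_iv_iv_i^*$ are those of the Gram matrix $(\sqrt{y_iy_j}\,v_i^*v_j/d)_{i,j\le k}$. As $d\to\infty$, this matrix converges in probability to $\operatorname{diag}(y_1,\dots,y_k)$.

The norm of the remaining terms is at most their trace. Given the Airy points, this trace has mean $\sum_{i>k}y_i$ for every $d$. Weyl's inequality and $k\to\infty$ prove the second statement.

**Large size at short time.** Write $\sqrt{4\pi t}\,\mathsf Z=d^{-1}\sum_i\alpha_iv_iv_i^*$, with $\alpha_i=d\sqrt{4\pi t}\,y_i$. For a determinantal process with Hermitian kernel, $\operatorname{Var}\sum_iy_i^k\le\mathbb E\sum_iy_i^{2k}$. Hence (12) gives

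$$
r_k^{(d)}:=\frac1d\sum_i\alpha_i^k\longrightarrow\kappa^{k-1}k^{-3/2}
$$

in probability.

Given the Airy points, Wick's formula expresses the mean of the $k$-th spectral moment as

$$
\sum_{\pi\in S_k}d^{\,\#\pi+\#(\pi^{-1}\gamma)-k-1}\prod_{\text{cycles }\mathcal C\text{ of }\pi}r^{(d)}_{|\mathcal C|},
$$

where $\gamma=(1\,2\cdots k)$ and $\#$ counts cycles. As in the usual Wishart calculation [21], the exponent is nonpositive and vanishes exactly for noncrossing $\pi$. The conditional variance is at most $d^{-2}$ times a fixed polynomial in the $r_j^{(d)}$.

The moments therefore converge in probability to those with free cumulants $\kappa^{k-1}k^{-3/2}$. They grow at most exponentially, so they determine a compactly supported law. Its $R$-transform is $\sum_{k\ge1}(\kappa z)^{k-1}k^{-3/2}$, which proves the third statement. ∎

## VIII. Application to the counting statistics of trapped fermions

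At reduced inverse temperature $b$, fermions at the edge of a trap form the determinantal process with kernel [15]

$$
K_b(r,r')=\int_{\mathbb R}\frac{\operatorname{Ai}(r+u)\operatorname{Ai}(r'+u)}{1+e^{-bu}}\,du .
$$

The variable $N(s)$ counts its points in $[s/b,\infty)$. With $t=b^3$, its generating function is [1, Section VI]

$$
\mathbb E\,\zeta^{N(s)}=\mathbb E_{\rm Ai}\prod_i\frac{1+\zeta e^{-s}y_i}{1+e^{-s}y_i},\qquad0\le\zeta\le1. \tag{36}
$$

*Proof of Corollary 5.* Taking the coefficient of $\zeta^k$ in (36) gives

$$
\mathbb P(N(s)=k)=e^{-ks}\,\mathbb E_{\rm Ai}\Big[e_k(y)\prod_i(1+e^{-s}y_i)^{-1}\Big],
$$

where $e_k$ is the elementary symmetric function.

Now condition on the Airy points in (6). The upper left $k\times k$ block of $\mathsf Z$ and the entry $\mathsf Z_{k+1,k+1}$ involve different coordinates of the $v_i$, so they are conditionally independent.

The conditional mean of $\exp(-e^{-s}\mathsf Z_{k+1,k+1})$ is $\prod_i(1+e^{-s}y_i)^{-1}$. A $k\times k$ standard complex Gaussian matrix has $\mathbb E|\det|^2=k!$. By the Cauchy–Binet formula, the determinant of the block therefore has conditional mean $k!\,e_k(y)$. Multiplying these two means gives (11). ∎

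## IX. Conclusions

For positive integer $\beta$, the generating function $Q_{t,\beta}$ of [1] describes the complex Hermitian stochastic heat equation of size $\beta$. We have constructed this equation for finite, compactly supported initial measures, proved uniqueness in law under the bounds (3), and obtained its one-point law for the droplet initial condition. The result gives a direct meaning to two other objects of [1]: the Airy points describe the spectrum of a large solution, and the fermion counting probabilities are averages of its minors.

Several questions remain open. Our exact law relies on (13), which is special to complex matrices, so it does not cover the real symmetric equation of [7]. We have not addressed pathwise uniqueness or noninteger $\beta$. It would also be interesting to know whether the deformed Airy kernel used in [1] for the Brownian initial condition describes the stationary matrix equation.

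## Appendix: proof of Lemma 8

**Proof of (24).** Let $J$ be the number of jumps before time $t$. It is a Poisson variable with mean $t/(\epsilon(e^\epsilon-1))\ge t/(2\epsilon^2)$.

The sequence $(1-q)\sum_{j\ge0}q^jP_t(n-j)$ is the law of the walk after adding one more geometric variable, up to a shift. Given $J$, this is the law of a shifted sum of $J+1$ independent geometric variables.

For $J=0$, its largest mass is $1-q\le\epsilon$. For $J\ge1$, Fourier inversion and Bernoulli's inequality bound the largest mass by

$$
\int_{-\pi}^\pi\Big(1+\frac{\sin^2(\theta/2)}{\sinh^2(\epsilon/2)}\Big)^{-\frac{J+1}2}\frac{d\theta}{2\pi}
\le\int_{\mathbb R}\Big(1+\frac{(J+1)\theta^2}{2\pi^2\epsilon^2}\Big)^{-1}\frac{d\theta}{2\pi}
\le\frac{C\epsilon}{\sqrt{J+1}} .
$$

Since $1-q\ge\epsilon/2$ and $\mathbb E(J+1)^{-1/2}\le(\mathbb EJ)^{-1/2}$, this proves (24).

**Proof of (25).** Fourier inversion gives

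$$
\epsilon^{-2}P_t(n)=\int_{|k|\le\pi/\epsilon^2}e^{t\psi_\epsilon(k)-ikx_n(t)}\,\frac{dk}{2\pi},\qquad 
\psi_\epsilon(k)=\epsilon^{-1}\sum_{j\ge1}q^j\big(e^{i\epsilon^2jk}-1-i\epsilon^2jk\big).
$$

By Taylor's formula, $\psi_\epsilon(k)\to-k^2$ for each $k$. Summing the geometric series gives, on the range of integration,

$$
-\operatorname{Re}\psi_\epsilon(k)=\frac\omega\epsilon\,
\frac{\sin^2(\epsilon^2k/2)}{\sinh^2(\epsilon/2)+\sin^2(\epsilon^2k/2)}
\ge c_0\min(k^2,\epsilon^{-2}),
$$

with an absolute constant $c_0>0$.

The range $|k|>1/\epsilon$ contributes at most $\epsilon^{-2}e^{-c_0t_0/\epsilon^2}$. On $|k|\le1/\epsilon$, dominated convergence applies to $\sup_{t_0\le t\le T}|e^{t\psi_\epsilon(k)}-e^{-tk^2}|$. This proves (25). ∎
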